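\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\def\eps{\varepsilon}
\def\C{\mathbb{C}}
\def\cJ{\mathcal{J}}
\def\cD{\mathcal{D}}
\def\cP{\mathcal{P}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The maximal domain of meromorphic continuation for entropy rate of hidden Markov processes with positive transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a finite Markov chain with strictly positive transition probabilities be observed through a fixed nonconstant function, or through a finite memoryless channel. We regard the entropy rate of the output as a function of all the transition (and channel) probabilities. We prove that it continues meromorphically along a path of complex parameters if and only if, at each point of the path, the matrices of the process have a common strictly invariant complex cone. Thus the region reached by complex Hilbert metric contraction has a natural boundary. The same holds on almost every line through a given positive parameter.
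\end{abstract}

The aim of this paper is to determine how far the entropy rate of a hidden Markov process can be continued to complex parameters. Han and Marcus~\cite{HM} proved that the entropy rate is analytic when the underlying chain has strictly positive transition probabilities. Han, Marcus and Peres~\cite{HMP} introduced a complex Hilbert metric in order to estimate the domain of analyticity from inside, and Zuk et al.~\cite{ZDKA} estimated radii of convergence numerically. We show that contraction, in a form that does not depend on coordinates, is necessary as well as sufficient for meromorphic continuation.

In Section~\ref{sec1} we call a tuple of complex matrices \emph{contracting} if its projective maps send some bounded region strictly into itself. After a change of basis, long compositions of these maps contract the metric of~\cite{HMP}. We relate this property to the absence of zeros of certain matrix coefficients, and we continue a generating function built from those coefficients.

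In Section~\ref{sec2} we apply this to three families of processes, each with a strictly positive underlying chain:
\begin{itemize}
\item[(I)] a fixed nonconstant function of a Markov chain, with all transition probabilities as parameters;
\item[(II)] a Markov chain passed through a memoryless channel, with all transition and channel probabilities as parameters;
\item[(III)] a fixed binary Markov chain, not i.i.d., passed through a binary symmetric channel with erasures, with the crossover and erasure probabilities as parameters.
\end{itemize}
In (I) and (II) there may be any finite numbers, at least two, of states and output symbols. For these families the main result, Theorem~\ref{main}, says the following.
\begin{quote}
\emph{The entropy rate continues meromorphically along a path of complex parameters, starting at a positive parameter, if and only if the matrices are contracting at every point of the path. Any two branches differ by a rational function.}
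\end{quote}
Consequences include an exact radius of convergence at the uniform matrix, when some symbol is produced by an even number of states and by at most half of them (Example~\ref{uniform}). In (III), for almost every erasure probability, the domain in the crossover probability is exactly a zero-free region of the output probabilities (Example~\ref{bsc}). There is also a version for top Lyapunov exponents of i.i.d.\ products of positive matrices (Theorem~\ref{lyap}).

The main difficulty is the ``only if'' part. Each word contributes a logarithmic singularity with a complex weight, and infinitely many of these might cancel. We use the fact that rescaling the individual matrices changes the process but not the projective maps. By the Hartogs--Levi extension theorem, a continuation across the boundary would persist under all rescalings, up to the limit in which one symbol has frequency one. Each coefficient of the expansion about that limit brings in only finitely many new logarithms, and positivity prevents these from cancelling.

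Two questions are left open. The continuation can have poles, which we do not locate in general. Also, on one-parameter families we prove the ``only if'' part outside a negligible set of lines, and not for each prescribed line. In particular, for the binary symmetric channel without erasures we obtain only the ``if'' part.

\section{Contracting Tuples and the Complex Hilbert Metric}\label{sec1}

Fix an integer $B\ge2$ and a finite alphabet $\cJ$ with at least two letters. A \emph{tuple} is a family $T=(T_a)_{a\in\cJ}$ of complex $B\times B$ matrices, acting on row vectors. For a word $w=a_1\cdots a_n$, possibly empty, put $|w|=n$ and $T_w=T_{a_1}\cdots T_{a_n}$. The tuple is \emph{irreducible} if the $T_a$ have no common invariant subspace other than $0$ and $\C^B$.

Norms are Euclidean unless marked otherwise. We write $\wedge^2M$ for the matrix of $2\times2$ minors of $M$, so $\|\wedge^2M\|=\|M\|\sigma_2(M)$, where $\sigma_2$ is the second singular value. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on the words involved.

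A matrix is \emph{proximal} if it has a simple eigenvalue that is strictly larger in modulus than all its other eigenvalues. When $T_w$ is proximal, we call this eigenvalue $\lambda_w$. Single out a letter $o$. When $T_o$ is proximal, write
\[
P=\lim_{n\to\infty}(T_o/\lambda_o)^n=h\ell,\qquad q_w=\ell T_wh=\tr(PT_w),
\]
where $h$ is a column vector, $\ell$ is a row vector and $\ell h=1$.

\begin{definition}
A tuple is \emph{contracting} if there are a column vector $s\ne0$ and a nonempty bounded open subset $V$ of the affine hyperplane $\{x:xs=1\}$ such that, for every $a$, we have $xT_as\ne0$ on $\overline V$, and $f_a(x)=xT_a/(xT_as)$ maps $\overline V$ into $V$.
\end{definition}

The complex multiples of $V$ form the invariant cone mentioned in the abstract. The set $V$ need not be connected. We put $f_w(x)=xT_w/(xT_ws)$.

\begin{lem}\label{dom}
A tuple is contracting if and only if no $T_w$ is zero and, for some $C$ and $0<\theta<1$,
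\begin{equation}\label{ineq}
\|T_u\|\,\|T_w\|\le C\|T_{uw}\|,\qquad \|\wedge^2T_w\|\le C\theta^{|w|}\|T_w\|^2
\end{equation}
for all $u,w$. In that case $T_w$ is proximal for every nonempty $w$, and
\begin{equation}\label{comp}
|\lambda_w|\asymp|q_w|\asymp\|T_w\|.
\end{equation}
The contracting tuples form an open set, on which these estimates are locally uniform.
\end{lem}

\begin{proof}
Let $T$ be contracting. We first use the argument of Earle and Hamilton~\cite{EH}. There is $\eta>0$ such that, for all $a$ and all $x\in V$, the map $y\mapsto f_a(y)+\eta(f_a(y)-f_a(x))$ sends $V$ into $V$. Let $\alpha(x,\xi)$ be the supremum of $|Dg(x)\xi|$ over holomorphic $g$ on $V$ with $|g|\le1$. Composing such $g$ with the preceding map gives
\[
\alpha(f_a(x),Df_a(x)\xi)\le\theta\,\alpha(x,\xi),\qquad\theta=1/(1+\eta).
\]
Now $\alpha(x,\xi)/|\xi|$ is bounded below on $V$, and bounded above on compact subsets. Hence $\|Df_w\|\le C\theta^{|w|}$ on compact subsets of $V$.

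The affine function $x\mapsto xT_ws$ has no zero in $V$. So its gradient has norm at most $|xT_ws|/\dist(x,\partial V)$, and $|yT_ws|\le C|xT_ws|$ for $y\in V$ and $x$ in a compact subset. Since $yT_w=(yT_ws)f_w(y)$ and $V$ contains a basis of $\C^B$,
\begin{equation}\label{lower}
\|T_w\|\le C|xT_ws|
\end{equation}
for $x$ in a compact subset of $V$. The first inequality in (\ref{ineq}) follows from $xT_{uw}s=(xT_us)(f_u(x)T_ws)$. For the second, take a basis $y_1,\dots,y_B$ in a small ball in $V$ and note that
\[
y_iT_w\wedge y_jT_w=(y_iT_ws)(y_jT_ws)\,f_w(y_i)\wedge\bigl(f_w(y_j)-f_w(y_i)\bigr).
\]
The same $V$, with uniform constants, serves for all nearby tuples.

Next assume that no $T_w$ is zero and that (\ref{ineq}) holds. Applying (\ref{ineq}) to powers of a nonempty word $w$, we see that $T_w$ has spectral radius at least $\|T_w\|/C$, and that the ratio of the moduli of its second and first eigenvalues is at most $\theta^{|w|}$. Applying it to $o^nwo^n$ and letting $n\to\infty$ gives $\|PT_wP\|\ge C^{-2}\|P\|^2\|T_w\|$. Since $PT_wP=q_wP$, this proves (\ref{comp}).

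To construct $V$, take $s=h$, and let $K$ be the closure of $\{\ell T_u/q_u\}$, where $u$ ranges over all words. By (\ref{ineq}) and (\ref{comp}), $K$ is compact, (\ref{lower}) holds on $K$, and $f_w(K)\subset K$. With a larger constant, (\ref{lower}) also holds on a closed $\delta$-neighbourhood $K'$ of $K$ in the hyperplane. On any bounded set where (\ref{lower}) holds,
\begin{equation}\label{lip}
|f_w(x)-f_w(y)|\le\frac{C\|\wedge^2T_w\|\,|x\wedge y|}{|xT_ws|\,|yT_ws|}\le C\theta^{|w|}|x-y|.
\end{equation}
Thus $\psi(x)=\sup_w\theta^{-|w|}\dist(f_w(x),K)$ is Lipschitz on $K'$, vanishes on $K$, and is at least $\dist(x,K)$. If $\psi(x)\le\delta$, then $f_a(x)\in K'$ and $\psi(f_a(x))\le\theta\delta$. So $V=\{x\in K':\psi(x)<\delta\}$ has the required properties.
\end{proof}

\begin{rem}
The complex Hilbert metric of~\cite{HMP} is
\[
d_H(x,y)=\max_{i,j}\left|\log\frac{x_iy_j}{x_jy_i}\right|.
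\]
Given a contracting tuple, shrink $V$ slightly, so that (\ref{lower}) and (\ref{lip}) hold on $\overline V$. Choose a basis $s_1,\dots,s_B$ of column vectors with sum $s$, all close to $s/B$. In the coordinates $x_i=xs_i$, the set $\overline V$ lies near the barycentre of the simplex, where $d_H$ is defined and is equivalent to the Euclidean metric. By (\ref{lip}), $f_w$ is a contraction of $(V,d_H)$ for all long $w$.
\end{rem}

\begin{exmp}\label{pos}
Call a tuple \emph{positive} if each $T_a$ is nonzero and each of its columns is strictly positive or zero. For nonempty $w$, the rows of $T_w$ are then entrywise comparable, which gives the first inequality in (\ref{ineq}). By Birkhoff's contraction theorem~\cite{Se}, the rows lie within Hilbert distance $O(\theta^{|w|})$ of each other, which gives the second. So positive tuples are contracting. For them $P\ge0$, and hence $q_w>0$ by (\ref{comp}).
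\end{exmp}

Suppose that no $q_w$ is zero. For letters $a,b$ and a word $u$, define
\[
R(a)=q_a,\qquad R(aub)=\frac{q_{aub}\,q_u}{q_{au}\,q_{ub}}.
\]
Induction on $|w|$ gives
\begin{equation}\label{product}
q_w=\prod_{v\subset w}R(v),
\end{equation}
where the product is over all occurrences of nonempty words $v$ as blocks of consecutive letters in $w$. The difference $q_{aub}q_u-q_{au}q_{ub}$ is a matrix coefficient of $\wedge^2T_u$. So, locally uniformly on contracting tuples,
\begin{equation}\label{decay}
|R(aub)-1|\le C\sigma_2(T_u)/\|T_u\|\le C\theta^{|u|}.
\end{equation}

By (\ref{comp}), contraction excludes zeros of the $q_w$. The next lemma is a converse.

\begin{lem}\label{zerofree}
Let $T(z)$ be a holomorphic family of tuples on a ball $U\subset\C^k$ that is contracting at the centre and irreducible at some point. Suppose that $T_o$ is proximal throughout $U$ and that no $q_w$ has a zero in $U$. Then $T(z)$ is contracting for all $z\in U$.
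\end{lem}

\begin{proof}
Let $\phi(v)$ be the holomorphic logarithm of $R(v)$ that is principal at the centre. On compact sets $\log|q_w|\le C(|w|+1)$, and at the centre $\log|q_w|\ge-C(|w|+1)$. By Harnack's inequality $\log|q_w|=O(|w|+1)$ on compact sets. So $\operatorname{Re}\phi(v)=O(|v|)$, and the Borel--Carath\'eodory inequality gives $\phi(v)=O(|v|)$ on compact sets. Near the centre, $\phi(v)=O(\theta^{|v|})$ by (\ref{decay}). The three circles theorem, applied on lines through the centre, now shows that on each compact set
\[
\phi(v)=O(\kappa^{|v|})\quad\text{for some }\kappa<1.
\]
At most $n$ blocks of length $n$ in $uw$ meet both $u$ and $w$. Hence (\ref{product}) gives $|q_{uw}|\asymp|q_u||q_w|$. For fixed $u,v$, the blocks of $uwv$ that meet both $u$ and $v$ are bounded in number and longer than $w$, so
\begin{equation}\label{rankone}
\frac{q_{uwv}}{q_w}=\frac{q_{uw}}{q_w}\cdot\frac{q_{wv}}{q_w}+O(\kappa^{|w|}).
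\end{equation}

As $U$ is a ball, we may take $\ell$ and $h$ holomorphic. At a point of irreducibility the vectors $\ell T_u$ span $\C^B$, and so do the vectors $T_vh$. Hence there are square matrices $X$ with rows $\ell T_{u_i}$ and $Y$ with columns $T_{v_j}h$ such that $d=\det X\det Y\not\equiv0$. By (\ref{rankone}), $XT_wY/q_w$ is within $O(\kappa^{|w|})$ of a bounded matrix of rank one. Therefore
\[
T_w/q_w=O(1),\qquad \wedge^2T_w/q_w^2=O(\kappa^{|w|})
\]
on compact subsets of $\{d\ne0\}$. Every point of $U$ is the centre of a small complex disc whose boundary lies in $\{d\ne0\}$. By the maximum principle, such bounds hold at every point of $U$. Together with $|q_w|\le C\|T_w\|$ and $|q_{uw}|\asymp|q_u||q_w|$, they give (\ref{ineq}).
\end{proof}

Now let $T(z)$ be a holomorphic family of contracting tuples over a connected, simply connected complex manifold $\widetilde\Omega$. Let $\phi(v)=\phi_z(v)$ be the holomorphic logarithm of $R(v)$ that is principal at a chosen base point. Apply (\ref{decay}) on a compact connected set containing that point. It shows that, on such a set, $\phi(v)$ is the principal logarithm for all long $v$, and that $\phi(v)=O(\theta^{|v|})$.

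\begin{thm}\label{gen}
Let $W=(W_a)_{a\in\cJ}$ range over all families of complex square matrices of a fixed size. The series
\[
G(z,W)=\sum_{|v|\ge1}\phi_z(v)W_v,
\]
which converges near $W=0$, extends meromorphically to all $z\in\widetilde\Omega$ and all $W$. If $\sum_{|v|=n}\|W_v\|$ is bounded in $n$, then the series converges normally to $G$ near $(z,W)$, for every $z$.
\end{thm}

\begin{proof}
By uniqueness of continuation from $W=0$, it suffices to treat $z$ in a small ball. Choose $V$ so that (\ref{lower}) and (\ref{lip}) hold on $\overline V$ for these $z$, and all $f_a(\overline V)$ lie in a fixed compact set $K\subset V$. Taking $w=o^n$ in (\ref{lower}) shows that $|xh||\ell s|$ is bounded below on $\overline V$. Normalize $\ell s=1$. Then $\ell=\lim f_{o^n}(x)\in K$, and all the points $x_u=f_u(\ell)$ lie in $K$.

Let $\mathcal B$ be the Banach space of bounded holomorphic $1$-forms on $V$. Since $xT_bh=(xT_bs)(f_b(x)h)$, the form
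\[
\omega_b=d\log\frac{xT_bh}{xh}
\]
belongs to $\mathcal B$. The pullback operators $L_a=f_a^*$ are compact on $\mathcal B$ by Montel's theorem, and $L_w=f_w^*$.

Take $N$ large. For $|u|=N$, the segment from $x_u$ to $x_{au}=f_u(x_a)$ has length $O(\theta^N)$, so it lies in $V$. Let $I_{a,u}$ denote integration over this segment. For any word $w$, the number $I_{a,u}(L_w\omega_b)$ is a logarithm of
\[
\frac{q_{auwb}/q_{auw}}{q_{uwb}/q_{uw}}=R(auwb).
\]
It is $O(\theta^N)$ by (\ref{lip}). So for large $N$ it is the principal logarithm, which is $\phi(auwb)$. For small $W$, the terms of $G$ with $|v|\ge N+2$ therefore add up to
\begin{equation}\label{resolvent}
\sum_{a,b,\,|u|=N}W_{au}\,(I_{a,u}\otimes1)\Bigl(1-\sum_{c\in\cJ}L_c\otimes W_c\Bigr)^{-1}(\omega_b\otimes1)\,W_b.
\end{equation}
By Cauchy's estimates, $L_c$, $I_{a,u}$ and $\omega_b$ depend holomorphically on $z$ in norm. The analytic Fredholm theorem states that if $\mathcal L$ is a holomorphic family of compact operators over a connected manifold, and $1-\mathcal L$ is invertible at one point, then $(1-\mathcal L)^{-1}$ is meromorphic. Thus (\ref{resolvent}) gives the extension.

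The sums $\sum_{|v|=n}\|W_v\|$ are submultiplicative in $n$. If they are bounded, then for each $\eta>0$ they are $O((1+\eta)^n)$ on a connected neighbourhood of the segment from $0$ to $W$. Choosing $(1+\eta)\theta<1$ proves the last assertion.
\end{proof}

\begin{rem}
Lemma~\ref{dom} is a complex form, allowing singular matrices, of the characterization of domination by invariant multicones, due to Avila, Bochi and Yoccoz~\cite{ABY} and Bochi and Gourmelon~\cite{BG}. Contraction of complex cones was developed by Rugh~\cite{Rugh} and Dubois~\cite{Dubois}. Lemma~\ref{zerofree} follows the principle that absence of zeros forces decay of correlations; see Dobrushin and Shlosman~\cite{DS} and Regts~\cite{Regts}. Compact transfer operators on holomorphic forms go back to Ruelle~\cite{Ru76}, and Pollicott~\cite{Po1,Po2} used such operators to compute Lyapunov exponents and entropy rates for positive matrices. Theorem~\ref{gen} adapts that method.
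\end{rem}

\section{Maximal Domain of the Entropy Rate}\label{sec2}

\subsection{Background}

A \emph{model} consists of a polynomial family of tuples $T(z)$, $z\in\C^k$, such that $\Delta(z)=\sum_aT_a(z)$ satisfies $\Delta\one=\one$, together with a convex set $\cP\subset\mathbb R^k$ with nonempty interior on which $T(z)$ is positive. Here $\one$ is the column of ones.

For $z\in\cP$ the eigenvalue $1$ of $\Delta$ is simple, and the stationary vector $\nu$ is a rational function of $z$. The probabilities $p(w)=\nu T_w\one$ define a stationary hidden Markov process, whose entropy rate is
\[
H(z)=-\lim_{n\to\infty}\frac1n\sum_{|w|=n}p(w)\log p(w).
\]
By Example~\ref{pos}, $p(w)\asymp\|T_w\|\asymp q_w$, so we may replace $\log p(w)$ by $\log q_w$. A word $v$ with $|v|\le n$ occurs on average $(n-|v|+1)p(v)$ times in a word of length $n$. Thus (\ref{product}) and (\ref{decay}) give
\begin{equation}\label{series}
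H(z)=-\sum_{|v|\ge1}p(v)\log R(v),\qquad z\in\cP,
\end{equation}
for each choice of the letter $o$.

Let $\cD$ be the open set of $z\in\C^k$ at which $T(z)$ is contracting. Let $\Omega$ be the component of $\cD$ containing $\cP$, and let $\widetilde\Omega$ be its universal cover, with base point over $\cP$.

Our three families all have the form $T_a=\Delta E_a$, where the $E_a$ are diagonal and $\sum_aE_a=I$.
\begin{itemize}
\item[(I)] Fix a map $\Phi$ from $\{1,\dots,B\}$ onto $\cJ$, and let $E_a$ be the indicator of $\Phi^{-1}(a)$. The parameter is $\Delta$, subject to $\Delta\one=\one$, and $\cP=\{\Delta>0\}$.
\item[(II)] The parameters are $\Delta$ and the $E_a$. The set $\cP$ is given by $\Delta>0$, $E_a\ge0$ and $E_a\ne0$.
\item[(III)] Fix a strictly positive stochastic $2\times2$ matrix $\Delta=\Pi$ with $\det\Pi\ne0$. Let $\cJ=\{0,1,e\}$ and
\[
E_0=(1-\delta)\operatorname{diag}(1-\eps,\eps),\quad E_1=(1-\delta)\operatorname{diag}(\eps,1-\eps),\quad E_e=\delta I.
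\]
The parameter is $(\eps,\delta)$, and $\cP=[0,1]\times(0,1)$.
\end{itemize}

Given the letter $o$, let $m(w)$ be the number of letters of $w$ different from $o$, and put
\[
M(t,z)=\sum_at^{m(a)}T_a(z).
\]

\begin{definition}\label{full}
The letter $o$ is \emph{adjustable} if the following holds whenever $1$ is a simple eigenvalue of $\Delta(z^*)$. Near $(1,z^*)$ there are holomorphic maps $\Theta(t,z)\in\C^k$, $g(t,z)\in GL_B(\C)$ and $\lambda(t,z)\in\C$, equal to $z$, $I$ and $1$ when $t=1$, such that
\begin{equation}\label{tilt}
T_a(\Theta(t,z))=\lambda^{-1}t^{m(a)}\,g^{-1}T_a(z)\,g\qquad\text{for all }a.
\end{equation}
A model is \emph{full} if $T(z)$ is irreducible for some $z$, and the set $\mathcal N$ of $z$ at which no adjustable letter has a proximal matrix has real dimension at most $2k-2$.
\end{definition}

The set $\mathcal N$ is closed and semialgebraic. Summing (\ref{tilt}) over $a$ shows that $\lambda$ is the eigenvalue of $M(t,z)$ near $1$. By Burnside's theorem, irreducibility means that the $T_w$ span all matrices, so a full model is irreducible outside a proper algebraic subset of $\C^k$.

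\begin{lem}\label{three}
The models (I), (II) and (III) are full.
\end{lem}

\begin{proof}
Put $S=\sum_at^{m(a)}E_a$, so that $M=\Delta S$. Let $\lambda$ be the eigenvalue of $M$ near $1$, and let $g$ be the diagonal matrix such that $g\one$ is the corresponding right eigenvector with first entry $1$. The new parameters
\[
\Delta'=\lambda^{-1}g^{-1}\Delta Sg,\qquad E_a'=t^{m(a)}S^{-1}E_a
\]
satisfy (\ref{tilt}). In (I) we have $E'_a=E_a$, so every letter is adjustable in (I) and (II). In (III) with $o=e$ we have $S=\lambda I$ and $g=I$, and the new parameter is $(\eps,\delta/\lambda)$. So $e$ is adjustable.

For irreducibility in (I), order the states so that the fibres of $\Phi$ are intervals, and let $\Delta$ be the cyclic shift. The algebra generated by the $T_a$ contains $\Delta^{\pm1}$, hence all cyclic shifts of the $E_a$, hence a coordinate projection, and hence all matrices. Model (II) contains such a tuple, with the unused $E_a$ equal to $0$. In (III), for $\eps\ne1/2$ and $\delta\ne1$, a common invariant line would be invariant under $\Pi$ and $E_0$. It would be a coordinate axis, which is impossible since $\Pi>0$.

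It remains to bound $\dim\mathcal N$. In (III), $\mathcal N=\{\delta=0\}$. In the other models fix two letters $a\ne b$. Failure of proximality is a semialgebraic condition with empty interior, both on matrices and on characteristic polynomials of trace one. In (I), the nonzero eigenvalues of $T_a$ and $T_b$ are those of two diagonal blocks of $\Delta$, whose entries are independent coordinates. So $\mathcal N$ has real codimension at least two.

In (II), consider the rational map sending $z$ to the characteristic polynomials of $T_a/\tr T_a$ and $T_b/\tr T_b$. Take $\Delta$ upper triangular and $E_a+E_b=I$. The spectra $(\alpha_i)$ and $(\beta_i)$ of $T_a$ and $T_b$ can then be any lists with all $\alpha_i+\beta_i\ne0$ and $\alpha_B+\beta_B=1$. So the map has dense image in $\C^{B-1}\times\C^{B-1}$, and it is a submersion outside a complex hypersurface. Again $\mathcal N$ has real codimension at least two.
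\end{proof}

\subsection{The Natural Boundary}

We need three lemmas. The first joins $t=1$ to $t=0$, the second carries a continuation from one to the other, and the third draws the conclusion at $t=0$.

\begin{lem}\label{curve}
For any model and any letter $o$, there is a nonzero polynomial $d_o(z)$ with the following property. Let $z^*\in\overline\Omega$, with $d_o(z^*)\ne0$ and $T_o(z^*)$ proximal. Then $(1,1)$ and $(0,\lambda_o(z^*))$ lie in the same component of the Riemann surface
\[
\{(t,\lambda):\lambda\text{ is a simple nonzero eigenvalue of }M(t,z^*)\}.
\]
\end{lem}

\begin{proof}
Let $\chi=\det(\lambda I-M(t,z))$. Since $\chi(z,1,1)\equiv0$, some irreducible factor $\chi_1\in\C[z,t,\lambda]$, monic in $\lambda$, satisfies $\chi_1(z,1,1)\equiv0$. It is irreducible over $\C(z)$ by Gauss's lemma. Its factors over the algebraic closure of $\C(z)$ are conjugate, so they all vanish at $(1,1)$. As $\partial_\lambda\chi(z,1,1)\not\equiv0$, there is only one such factor.

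By the Bertini--Noether theorem~\cite[Section 9.4]{FJ}, an absolutely irreducible polynomial over $\C(z)$ remains irreducible when $z$ is specialized outside a hypersurface. So we can choose $d_o$ such that, where $d_o(z)\ne0$, the polynomial $\chi_1(z,\cdot,\cdot)$ is irreducible and $1$ is a simple eigenvalue of $\Delta(z)$.

For $z\in\cP$ and $0\le t\le1$, the Perron eigenvalue of $M(t,z)$ is simple and continuous in $t$. It is therefore a root of the same factor $\chi_1$ for all these $t$. So $\chi_1(z,0,\lambda_o(z))=0$ on $\cP$, hence on $\Omega$, and hence at $z^*$. Both of our points thus lie on the irreducible curve $\chi_1(z^*,\cdot,\cdot)=0$. The function $\lambda\,\partial_\lambda\chi$ is nonzero at both, so it has finitely many zeros on the curve. Removing these leaves the curve connected.
\end{proof}

Below, $U_r$ denotes the open ball of radius $r$ about a fixed point of $\C^k$. The following lemma is a form of the Hartogs--Levi theorem.

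\begin{lem}\label{hartogs}
Let $X$ be a connected complex manifold and let $\Gamma$ be meromorphic on $X\times U_r$. Call $\tau\in X$ \emph{good} if $\Gamma$ extends meromorphically to $X'\times U_{r'}$ for some neighbourhood $X'$ of $\tau$ and some $r'>r$. If one point is good, then all points are good.
\end{lem}

\begin{proof}
The set of good points is open. A limit of good points lies in a coordinate ball $\{|\tau|<1\}$ whose centre is good. For some $0<\eta<1$ and $r'>r$, the function $\Gamma$ is then meromorphic on the Reinhardt domain
\[
(\{|\tau|<1\}\times U_r)\cup(\{|\tau|<\eta\}\times U_{r'}).
\]
A meromorphic function on a domain in $\C^n$ extends to the envelope of holomorphy~\cite[Theorem 3.6.6]{JP1}. Here the envelope is the logarithmically convex hull. For $0<s<1$ it contains $\{|\tau|<\eta^s\}\times U_\rho$, where $\rho=r^{1-s}(r')^s>r$. Taking $s$ small shows that the limit point is good.
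\end{proof}

\begin{lem}\label{dilute}
In a full model, let $U_r\subset\Omega$, and fix a sheet of $\widetilde\Omega$ over $U_r$, thereby fixing the functions $\phi(v)$. Let $r'>r$, with $T_o$ proximal on $U_{r'}$. Suppose that for each $m\ge1$ there are holomorphic functions $c_m(v)$ on $U_{r'}$, indexed by the nonempty words with $m(v)\le m$, such that:
\begin{enumerate}
\item $c_m(v)=O(|v|^m)$, locally uniformly for each $m$;
\item no nontrivial finite combination, with nonnegative coefficients, of the $c_m(v)$ with $m(v)=m$ vanishes identically;
\item $\Gamma_m=\sum_{m(v)\le m}c_m(v)\phi(v)$ extends meromorphically from $U_r$ to $U_{r'}$.
\end{enumerate}
Then $U_{r'}\subset\cD$.
\end{lem}

\begin{proof}
Put $\hat T_a=T_a/\lambda_o$ and $\hat q_w=q_w/\lambda_o^{|w|}$. Then $\hat q_{ow}=\hat q_{wo}=\hat q_w$. So $R(v)=1$ and $\phi(v)=0$ whenever $|v|\ge2$ and $v$ begins or ends with $o$. Also $\phi(o)=\log\lambda_o$ extends to $U_{r'}$. Call a nonempty word \emph{reduced} if it neither begins nor ends with $o$.

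We prove by induction on $m$ that the $|\hat q_w|$ with $m(w)\le m$ are uniformly bounded below on each compact subset of $U_{r'}$. By Lemma~\ref{zerofree}, this suffices. For $m=0$ they equal $1$. Assume the claim for $m-1$, and fix $r<\rho<r'$.

On $\overline U_\rho$ we have $\hat T_o^n=P+O(\kappa^n)$ for some $\kappa<1$. So the $\hat T_w$ with $m(w)\le m$ are bounded, and
\[
\hat q_{w'o^nw''}=\hat q_{w'}\hat q_{w''}+O(\kappa^n)\qquad\text{when }m(w'w'')\le m.
\]
If $v=aub$ is reduced and $m(v)\le m$, then $u$ contains a run $o^n$ with $n\ge|v|/m-1$. Splitting all four words at this run gives
\[
\hat q_{aub}\hat q_u-\hat q_{au}\hat q_{ub}=O(\kappa^{|v|/m}).
\]
The induction hypothesis bounds $|\hat q_{au}\hat q_{ub}|$ below. Hence $R(v)=1+O(\kappa^{|v|/m})$ on $\overline U_\rho$.

This has two consequences for all sufficiently long such $v$. First, $|\hat q_v|$ is uniformly bounded below on $\overline U_\rho$. Second, $\phi(v)$, which is principal at the centre, extends holomorphically to $U_\rho$ and is $O(\kappa^{|v|/m})$ there. By condition 1, the long words contribute to $\Gamma_m$ a function holomorphic on $U_\rho$.

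Finitely many reduced words remain. For those with $m(v)<m$, the function $\phi(v)$ extends holomorphically by the induction hypothesis. For the others, which form a finite set $\mathcal F$, the function $\phi(v)-\log q_v$ does. By condition 3,
\[
\sum_{v\in\mathcal F}c_m(v)\log q_v
\]
extends to a single-valued meromorphic function on $U_\rho$.

Suppose that $\prod_{v\in\mathcal F}q_v$ has a zero in $U_\rho$. Take a complex line through this zero on which the product is not identically zero, and go once round a small circle in that line. The last sum changes by $2\pi i\sum_{v\in\mathcal F}n_vc_m(v)$, where the orders of vanishing $n_v$ are nonnegative and not all zero. This change must vanish identically, contrary to condition 2. So no $q_v$ with $v\in\mathcal F$ has a zero in $U_\rho$. As $\rho$ was arbitrary, the induction is complete.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
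Consider a model, and a path in $\C^k$ starting in $\cP$.
\begin{enumerate}
\item[(a)] If the path stays in $\cD$, then $H$ continues meromorphically along it. Any two branches obtained in this way differ by a rational function $2\pi i\sum_vn(v)p(v)$, where the $n(v)$ are integers and the sum is finite.
\item[(b)] Suppose that the model is full, as (I), (II) and (III) are. If the path contains a point outside $\cD$, then $H$ does not continue meromorphically along it.
\end{enumerate}
\end{thm}

\begin{proof}
For $z\in\cP$ the sums $\sum_{|v|=n}\|T_v\|$ are bounded. By Theorem~\ref{gen} and (\ref{series}), $G$ is holomorphic near $(z,T(z))$, and
\begin{equation}\label{formula}
H(z)=-\nu(z)\,G(z,T(z))\,\one.
\end{equation}
The graph of $T$ over $\widetilde\Omega$ is connected and is not contained in the polar set of $G$. So (\ref{formula}) defines a meromorphic function on $\widetilde\Omega$. It does not depend on $o$, since it equals the entropy rate on $\cP$.

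A loop in $\Omega$ changes $\phi(v)$ by $2\pi i\,n(v)$, where $n(v)$ is the winding number of $R(v)$. By (\ref{decay}), $n(v)=0$ for long $v$. So the loop changes $H$ by $-2\pi i\sum_vn(v)p(v)$. This proves (a).

For (b), suppose that $H$ continues up to and including the first point of the path outside $\cD$. Then there are a ball $U$ about that point, a meromorphic function $F$ on $U$, and a component $\Omega'\subset\Omega$ of $U\cap\cD$ on which $F$ is a branch of $H$. Let $\Sigma$ be the union of $\mathcal N$ and the zero sets of the polynomials $d_o$ of Lemma~\ref{curve}. It is closed and semialgebraic, of real dimension at most $2k-2$.

\medskip
\emph{Case 1: some $z^*\in U\cap\partial\Omega'$ lies outside $\Sigma$.}
Note that $z^*\notin\cD$. Choose an adjustable letter $o$ with $T_o(z^*)$ proximal. In the Riemann surface of Lemma~\ref{curve}, take a connected, relatively compact open set $X$ containing $\tau_1=(1,1)$ and $\tau_0=(0,\lambda_o(z^*))$. The function $t$ is a local coordinate on $X$.

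For $z$ in a small ball $U'\subset U$ about $z^*$, the eigenvalue given by $\tau\in X$ continues to a simple nonzero eigenvalue $\lambda(\tau,z)$ of $M(t,z)$, with spectral projection $Q(\tau,z)$. Both are holomorphic on $X\times U'$. We take $U'$ so small that $T_o$ is proximal on $U'$, and that $\Theta(t,z)$ is defined and lies in $U$ for $z\in U'$ and $t$ near $1$.

Choose $z_1\in\Omega'$, let $r=\dist(z_1,\C^k\setminus\cD)\le|z_1-z^*|$, and centre the balls $U_\rho$ at $z_1$. If $z_1$ is close enough to $z^*$, then $U_{2r}\subset U'$ and $U_r\subset\Omega'$. Fix a sheet over $U_r$ on which $H=F$, and define
\[
W_a(\tau,z)=\frac{t^{m(a)}T_a(z)}{\lambda(\tau,z)},\qquad
\Gamma(\tau,z)=\tr\bigl(Q(\tau,z)\,G(z,W(\tau,z))\bigr).
\]
At $\tau_0$ we have $W_o=\hat T_o$, and $W_a=0$ for $a\ne o$. By the last assertion of Theorem~\ref{gen}, $\Gamma$ is holomorphic near $\{\tau_0\}\times U_r$. It is therefore a well-defined meromorphic function on $X\times U_r$.

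We claim that $\tau_1$ is good. For $|v|\ge2$, the ratio $R(v)$ is unchanged when the tuple is conjugated or its matrices are rescaled. So (\ref{tilt}) and continuity from $t=1$ give
\[
\phi_{\Theta(t,z)}(v)=\phi_z(v)\quad(|v|\ge2),\qquad
\phi_{\Theta(t,z)}(a)=\phi_z(a)+\log(t^{m(a)}/\lambda).
\]
Also $T_a(\Theta)=g^{-1}W_ag$ and $\one\nu(\Theta)=g^{-1}Qg$, and $G$ commutes with conjugation of $W$. Choose $z_2\in U_r$ such that $G$ is holomorphic at $(z_2,T(z_2))$. Near $(\tau_1,z_2)$, formula (\ref{formula}) then yields
\[
\Gamma(\tau,z)=-F(\Theta(t,z))-\sum_a\log(t^{m(a)}/\lambda)\tr(QW_a).
\]
The right side is meromorphic for $t$ near $1$ and $z\in U_{2r}$. This proves the claim.

By Lemma~\ref{hartogs}, $\tau_0$ is good. So $\Gamma$ is meromorphic for $t$ near $0$ and $z\in U_{r'}$, where $r<r'\le2r$. Its polar set does not contain $\{t=0\}$. Hence its Taylor coefficients $\Gamma_m(z)$ in $t$ extend meromorphically to $U_{r'}$.

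Near $\{\tau_0\}\times U_r$ we have the normally convergent series
\[
\Gamma=\sum_v\phi(v)\;t^{m(v)}(\lambda_o/\lambda)^{|v|}\tr(Q\hat T_v).
\]
Let $c_m(v)$ be the coefficient of $t^m$ in the factor multiplying $\phi(v)$. It is holomorphic on $U'$, and it vanishes when $m(v)>m$. We have just verified condition 3 of Lemma~\ref{dilute}. The $\hat T_v$ with $m(v)\le m$ are locally bounded, so Cauchy's estimate on a circle $|t|=\eta/|v|$, with $\eta$ small, gives condition 1. When $m(v)=m$ we have $c_m(v)=\hat q_v$. These functions are holomorphic on the connected set $\Omega$ and positive on $\cP$, which gives condition 2. So $U_{r'}\subset\cD$, contradicting the definition of $r$.

\medskip
\emph{Case 2: $U\cap\partial\Omega'\subset\Sigma$.}
The set $U\setminus\Sigma$ is connected, so it is contained in $\Omega'$. Now let $z^*\notin\cD$ be the centre of $U$. Some complex line through $z^*$ meets $\Sigma$ in a finite set, since otherwise $\dim\Sigma\ge2k-1$. This line contains a closed disc $D$ about $z^*$ with $D\setminus\{z^*\}\subset\Omega'$. Let $n(v)$ be the winding number of $R(v)$ on $\partial D$. As $F$ is single-valued, the proof of (a) shows that
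\begin{equation}\label{zero}
\sum_vn(v)p(v)\equiv0
\end{equation}
as a rational function on $\C^k$.

Each $\lambda_w$ is bounded and holomorphic on the punctured disc. So it extends to $z^*$, where its value is an eigenvalue of $T_w(z^*)$. Let $j_w\ge0$ be its order of vanishing there. By proximality and (\ref{comp}), $q_{w^{n+1}}/q_{w^n}\to\lambda_w$ uniformly on $\partial D$. Comparing winding numbers and using (\ref{product}), we get
\[
j_w=\sum_vn(v)N_w(v),
\]
where $N_w(v)$ counts the occurrences of $v$ in $www\cdots$ that start in the first $|w|$ places.

Choose $L\ge2$ such that $n(v)=0$ for $|v|>L$, and evaluate $p$ at a point of $\cP$. The values of $p$ on words of length $L$ form a strictly positive circulation on the de Bruijn graph with these words as edges. Given $w$, subtract a small positive multiple $\eta$ of the closed walk defined by $w$. What remains is a nonnegative combination of cycles. Since $j_{w'}\ge0$ for every $w'$, it follows that $\sum_vn(v)p(v)\ge\eta j_w$. By (\ref{zero}), $j_w=0$.

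Thus no $\lambda_w$ vanishes on $D$. By Lemma~\ref{dom}, for some $\theta<1$ the functions
\[
T_w/\lambda_w,\qquad\lambda_u\lambda_w/\lambda_{uw},\qquad\theta^{-|w|}\wedge^2T_w/\lambda_w^2
\]
are uniformly bounded on $\partial D$, and hence at $z^*$. Since $|\lambda_w|\le\|T_w\|$, this gives (\ref{ineq}) at $z^*$. So $z^*\in\cD$, a contradiction.
\end{proof}

\begin{rem}
The sufficient conditions in~\cite{HM,HMP} ask for contraction and also for a bound on the sum of the moduli of the complexified conditional probabilities. Part (a) shows that the latter is needed only to exclude poles.

Part (b) belongs to the circle of ideas in which zeros of partition functions are shown to produce true singularities, as in Griffiths~\cite{Gr} for dilute ferromagnets and Bleher and Lyubich~\cite{BL} for hierarchical lattices. For real parameters, Han and Marcus~\cite{HM} characterized analyticity for binary processes with an unambiguous symbol. Watanabe~\cite{Wa} reports that a recent preprint of Mergen proves differential transcendence of the entropy rate in the binary symmetric case; we know that preprint only through this account.
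\end{rem}

\subsection{One-Parameter Families and Lyapunov Exponents}

We use the following form of Rothstein's theorem; see~\cite[Theorem 4.1 and Remark 2.1(f)]{JP2}. Let $Y$ be a polydisc, let $D\subset D'$ be concentric open discs, and let $f$ be holomorphic on $Y\times D$. Suppose that $f(y,\cdot)$ extends meromorphically to $D'$ for all $y$ in a nonpluripolar set $S\subset Y$. Then, for some $y\in S$, the function $f$ extends meromorphically to a neighbourhood of $\{y\}\times D'$.

A pluripolar subset of $\C^n$ meets $\mathbb R^n$ in a Lebesgue null set, and for $n=1$ it has Hausdorff dimension zero.

\begin{cor}\label{lines}
Consider a full model with $k\ge2$. For $(y,\zeta)\in\C^{k-1}\times\C$, let $\Psi(y,\zeta)$ be either $(\zeta,y)$, or $z_0+\zeta(1,y)$ with $z_0\in\cP$ fixed. For all $y$ outside a pluripolar set, the following holds. The function $\zeta\mapsto H(\Psi(y,\zeta))$ continues meromorphically along a path whose image starts in $\cP$ if and only if that image stays in $\cD$.
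\end{cor}

\begin{proof}
The ``if'' part follows from Theorem~\ref{main}(a), since $H$ is holomorphic at the starting point.

Suppose that the ``only if'' part fails for $y$, and consider the first point at which a continuation leaves $\cD$. Near it we can find concentric discs $D\subset D'$, a polydisc $Y\ni y$, and a lift of $\Psi|_{Y\times D}$ to $\widetilde\Omega$, such that $H\circ\Psi$ is holomorphic on $Y\times D$, its restriction to $y$ extends meromorphically to $D'$, and $\Psi(y,D')\not\subset\cD$. All centres and radii may be taken rational, so there are countably many choices of these data.

If the exceptional $y$ did not form a pluripolar set, one choice would serve a nonpluripolar set of them. For some $y$ in that set, Rothstein's theorem would extend $H\circ\Psi$ to a neighbourhood of $\{y\}\times D'$. Follow a radius of $D'$ to a first point whose image is outside $\cD$. There $\Psi$ is locally biholomorphic, because $z_0\in\cD$. So $H$ would continue along a path leaving $\cD$, contrary to Theorem~\ref{main}(b).
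\end{proof}

In particular, fix $z_0\in\cP$ in a full model. For almost every $\xi\in\mathbb R^k$, the radius of meromorphy of $H(z_0+\zeta\xi)$ is exactly
\[
\inf\{|\zeta|:T(z_0+\zeta\xi)\text{ is not contracting}\}.
\]
This is also the radius of convergence of the Taylor series, unless (\ref{formula}) has a pole of smaller modulus on the line.

Ruelle~\cite{Ru79} proved that the top Lyapunov exponent of positive matrices is analytic in the entries, and Peres~\cite{Pe} gave domains of continuation in the probabilities. Our argument finds the maximal domain of meromorphy in both sets of variables together.

\begin{thm}\label{lyap}
Let $z$ be the vector of all entries of a tuple $T$. For strictly positive $z$ and a strictly positive probability vector $b=(b_a)$, let $\gamma(z,b)$ be the top Lyapunov exponent of the i.i.d.\ product in which $T_a$ has probability $b_a$. Put $X=\{b\in\C^{\cJ}:\sum_ab_a=1\}$. Then $\gamma$ continues meromorphically along a path in $\C^k\times X$ starting at such a point if and only if $T(z)$ is contracting all along the path.
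\end{thm}

\begin{proof}
As in (\ref{series}), $\gamma(z,b)=G(z,b)$, where the $b_a$ are regarded as $1\times1$ matrices. So Theorem~\ref{gen} gives the ``if'' part.

For the converse, follow the proof of Theorem~\ref{main}(b). Now $F$ is meromorphic on $U\times X'$ for a ball $X'\subset X$, and $\Sigma$ is the set where no $T_a$ is proximal, which has real codimension at least two.

In Case 1, choose $o$ with $T_o(z^*)$ proximal, and take $\Gamma(b,z)=G(z,b)$ on $X\times U_r$. The points of $X'$ are good, so all points of $X$ are good. Restrict to the line $b_o=1-t$, $b_a=t/(|\cJ|-1)$ for $a\ne o$, and expand at $t=0$. The coefficients $c_m(v)$ are $O(|v|^m)$, and they equal $(|\cJ|-1)^{-m}>0$ when $m(v)=m$. The proof of Lemma~\ref{dilute} uses neither row sums nor adjustability, and generic tuples are irreducible. So it applies and gives the same contradiction.

In Case 2, identity (\ref{zero}) holds with $p(a_1\cdots a_n)=b_{a_1}\cdots b_{a_n}$, and we evaluate it at a strictly positive $b$. The rest is unchanged.
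\end{proof}

\subsection{Examples for the Maximal Domain}

\begin{exmp}\label{uniform}
Consider model (I), and suppose that some symbol has an even number of preimages, at most $B/2$. We show that $H$ extends holomorphically to
\[
\Bigl\{\Delta:\ \Delta\one=\one,\ \max_{i,j}|\Delta_{ij}-1/B|<\frac1{2B}\Bigr\},
\]
and that $1/(2B)$ cannot be increased, even for meromorphic extension. So $1/(2B)$ is the exact radius of convergence, in the maximum norm, of the Taylor series in homogeneous polynomials at the uniform matrix.

Write $\Delta_{ij}=(1+e_{ij})/B$ with $|e_{ij}|\le\eta<1/2$. Let $V=\{x:x\one=1,\ \|x\|_1<\sqrt2\}$ and $n_a=|\Phi^{-1}(a)|$. For $x\in\overline V$, each entry of $Bx\Delta$ is within $\sqrt2\eta<1/\sqrt2$ of $1$. So, as a vector in $\C^{n_a}$, $xT_a$ makes a Hermitian angle less than $\pi/4$ with the vector of ones. Thus
\[
\|f_a(x)\|_1\le\sqrt{n_a}\,\|f_a(x)\|_2<\sqrt2,
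\]
and the tuple is contracting.

We next exclude poles. The projection $y\mapsto(y\one)f_a(x)$ of $\C^{n_a}$ has Euclidean norm less than $\sqrt2$, and therefore so does its complementary projection. If $\xi\one=0$, each entry of $\xi\Delta$ has modulus at most $\eta\|\xi\|_1/B$. Hence
\[
\sum_a|xT_a\one|\,\|Df_a(x)\xi\|_1=\sum_a\|\xi T_a-(\xi T_a\one)f_a(x)\|_1\le\sqrt2\eta\|\xi\|_1.
\]
By the chain rule, the corresponding sum over words of length $n$ is at most $(\sqrt2\eta)^n\|\xi\|_1$. The matrix $T_w-T_w\one f_w(x)$ annihilates $x$ and differs from $T_w$ by a matrix of rank one. So $\sum_{|w|=n}\sigma_2(T_w)=O((\sqrt2\eta)^n)$. Also $\|\xi\Delta\|_1\le\eta\|\xi\|_1$ when $\xi\one=0$, so $\nu$ is holomorphic. By (\ref{decay}), the series (\ref{series}) converges locally uniformly on the stated convex set.

For sharpness, split the preimages of the given symbol $o$ into two sets of size $n$. On the four resulting blocks, let $(e_{ij})$ take the constant values
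\[
\frac12\begin{bmatrix}i&-1\\-1&-i\end{bmatrix}.
\]
Fill each of these rows with equal entries in the other $B-2n\ge2n$ columns so that it sums to zero, and let the remaining rows be zero. Then $\max|e_{ij}|=1/2$, and the leading eigenvalue $n/B$ of $T_o$ is double. This point is outside $\cD$, so by Theorem~\ref{main}(b) no continuation reaches it.
\end{exmp}

\begin{exmp}\label{bsc}
Consider model (III). Let $(Z_n)$ be the output of the binary symmetric channel before erasures, and let $\mathcal Z\subset\C$ be the closure of the set of zeros of all the polynomials
\[
\eps\mapsto\Pr(Z_{i_1}=a_1,\dots,Z_{i_m}=a_m),\qquad i_1<\dots<i_m.
\]
With $o=e$ we have $P=\one\nu$, so these are the $q_w$, up to powers of $\delta$ and $1-\delta$. Let $\Omega_\Pi$ be the component of $\C\setminus\mathcal Z$ containing $[0,1]$.

For $\delta\ne0,1$, contraction does not depend on $\delta$. The contracting $\eps$ form an open subset of $\C\setminus\mathcal Z$ by Lemma~\ref{dom}, and a relatively closed one by Lemma~\ref{zerofree}. Hence
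\[
\Omega=\Omega_\Pi\times(\C\setminus\{0,1\}).
\]
By Corollary~\ref{lines}, for every erasure probability $\delta\in(0,1)$ outside a set of Hausdorff dimension zero, the function $\eps\mapsto H(\eps,\delta)$ continues meromorphically along exactly those paths from $[0,1]$ that avoid $\mathcal Z$. The natural boundary $\partial\Omega_\Pi$ is uncountable. Indeed, $\Omega_\Pi$ omits the arcs on which the nonconstant rational function $(\tr T_0)^2/\det T_0$ lies in $[0,4]$, because $T_0$ is not proximal there.

This model also shows that poles occur. Let $\Pi$ be symmetric, with second eigenvalue $\mu$, and let $h_b$ be the binary entropy function. At $\eps=0$, conditioning on the last unerased symbol gives the known formula (see~\cite{LH})
\begin{align*}
H(0,\delta)&=h_b(\delta)+(1-\delta)^2\sum_{n\ge1}\delta^{n-1}h_b\Bigl(\frac{1+\mu^n}2\Bigr)\\
&=h_b(\delta)+(1-\delta)\log2-(1-\delta)^2\sum_{j\ge1}\frac{\mu^{2j}}{2j(2j-1)(1-\delta\mu^{2j})}.
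\end{align*}
This function has a pole at $\delta=\mu^{-2j}$ for every $j\ge1$, and all the points $(0,\mu^{-2j})$ lie in $\Omega$.
\end{exmp}

\begin{thebibliography}{99}

\bibitem{ABY} A.~Avila, J.~Bochi and J.-C.~Yoccoz. Uniformly hyperbolic finite-valued $SL(2,\mathbb R)$-cocycles. \emph{Comment. Math. Helv.} 85 (2010).

\bibitem{BL} P.~Bleher and M.~Lyubich. Julia sets and complex singularities in hierarchical Ising models. \emph{Comm. Math. Phys.} 141 (1991).

\bibitem{BG} J.~Bochi and N.~Gourmelon. Some characterizations of domination. \emph{Math. Z.} 263 (2009).

\bibitem{DS} R.~L.~Dobrushin and S.~B.~Shlosman. Completely analytical interactions: constructive description. \emph{J. Stat. Phys.} 46 (1987).

\bibitem{Dubois} L.~Dubois. Projective metrics and contraction principles for complex cones. \emph{J. London Math. Soc.} 79 (2009).

\bibitem{EH} C.~J.~Earle and R.~S.~Hamilton. A fixed point theorem for holomorphic mappings. \emph{Proc. Sympos. Pure Math.} 16, Amer. Math. Soc., 1970.

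\bibitem{FJ} M.~Fried and M.~Jarden. \emph{Field Arithmetic}, third edition. Springer, 2008.

\bibitem{Gr} R.~B.~Griffiths. Nonanalytic behavior above the critical point in a random Ising ferromagnet. \emph{Phys. Rev. Lett.} 23 (1969).

\bibitem{HM} G.~Han and B.~Marcus. Analyticity of entropy rate of hidden Markov chains. \emph{IEEE Trans. Inform. Theory} 52 (2006).

\bibitem{HMP} G.~Han, B.~Marcus and Y.~Peres. A note on a complex Hilbert metric with application to domain of analyticity for entropy rate of hidden Markov processes. In \emph{Entropy of Hidden Markov Processes and Connections to Dynamical Systems}, London Math. Soc. Lecture Note Ser. 385, 2011.

\bibitem{JP1} M.~Jarnicki and P.~Pflug. \emph{Extension of Holomorphic Functions}. De Gruyter, 2000.

\bibitem{JP2} M.~Jarnicki and P.~Pflug. An extension theorem for separately meromorphic functions with pluripolar singularities. \emph{Kyushu J. Math.} 57 (2003). Numbering as in arXiv:math/0209207.

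\bibitem{LH} Y.~Li and G.~Han. Asymptotics of input-constrained erasure channel capacity. \emph{IEEE Trans. Inform. Theory} 64 (2018).

\bibitem{Pe} Y.~Peres. Domains of analytic continuation for the top Lyapunov exponent. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 28 (1992).

\bibitem{Po1} M.~Pollicott. Maximal Lyapunov exponents for random matrix products. \emph{Invent. Math.} 181 (2010).

\bibitem{Po2} M.~Pollicott. Computing entropy rates for hidden Markov processes. In the same volume as~\cite{HMP}.

\bibitem{Regts} G.~Regts. Absence of zeros implies strong spatial mixing. \emph{Probab. Theory Related Fields} 186 (2023).

\bibitem{Ru76} D.~Ruelle. Zeta-functions for expanding maps and Anosov flows. \emph{Invent. Math.} 34 (1976).

\bibitem{Ru79} D.~Ruelle. Analyticity properties of the characteristic exponents of random matrix products. \emph{Adv. Math.} 32 (1979).

\bibitem{Rugh} H.~H.~Rugh. Cones and gauges in complex spaces: spectral gaps and complex Perron--Frobenius theory. \emph{Ann. of Math.} 171 (2010).

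\bibitem{Se} E.~Seneta. \emph{Non-negative Matrices and Markov Chains}, second edition. Springer, 1981.

\bibitem{Wa} S.~Watanabe. Local incompatibility of entropy rates for hidden Markov models under embeddings. arXiv:2612.30651.

\bibitem{ZDKA} O.~Zuk, E.~Domany, I.~Kanter and M.~Aizenman. Taylor series expansions for the entropy rate of hidden Markov processes. arXiv:cs/0510005.

\end{thebibliography}
\end{document}
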